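# An Approximation Scheme and the Exact Threshold for Influence Maximization with Signed Individual Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Influence Maximization (CauIM) selects $K$ seeds to maximize the total treatment effect $\sigma$ of the activated nodes, where effects may be negative. Su, Zhang and Qiu state that greedy selection achieves $(1-1/e)\sigma(S^*)-O(K\epsilon_1\epsilon_2+\epsilon_2)$. Here $\epsilon_1$ bounds the probability that one seed reaches one node, and $\epsilon_2$ bounds the absolute effect of one seed. We show that this bound fails for greedy, and for every polynomial-time algorithm unless P = NP. We then determine what can be achieved in these parameters.

Our main algorithm replaces $1-1/e$ by $1-\delta$ and has no additive error. For conditionally independent cascades, it obtains at least $(1-\delta)$ times the benefit minus $(1+\delta)$ times the harm of any feasible seed set, in time $n^{O(1+K\epsilon_1/\delta)}$. This exponent is optimal under Gap-ETH. For polynomial time, we find the exact approximation threshold as a function of $\epsilon_1$ and $\sigma(S^*)/(K\epsilon_2)$. The algorithms extend to effects that depend on the activation of other nodes, and they tolerate estimation error.

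## 1 Introduction

A message given to a few people can reach many more through their contacts. Influence Maximization (IM) asks which $K$ people should receive it first. When every activation is beneficial, greedy selection attains a $1-1/e$ fraction of the optimum [2].

Activation can also do harm: a promotion may raise one customer's spending and lower another's. Su, Zhang and Qiu [1] therefore weight each node by its Individual Treatment Effect (ITE). Their main theorem [1, Theorem 4.4] gives the ratio $1-1/e$ for positive effects. For signed effects, it states that the greedy set $S^g_K$ satisfies

$$\sigma(S_K^g)\ge(1-1/e)\big(\sigma(S^*)-K\epsilon_1\epsilon_2\big)-\epsilon_2e^{1/K-1}.\tag{1}$$

Later work on causal IM uses greedy as a heuristic for signed responses [3]. This leaves a basic question: *how much of the optimal gain can be secured when effects have both signs, and at what computational cost?*

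The difficulty is that harm overlaps. Seeds that hurt the same people can be worthless separately and valuable together. We show that a small sample of the optimal seed set captures this overlap up to a factor $1+\delta$, simultaneously for lightly and heavily exposed nodes.

Our contributions are as follows.

**i) An approximation scheme with optimal exponent.** Write $\sigma=\sigma^+-\sigma^-$ for benefit minus harm. In time $n^{O(1+K\epsilon_1/\delta)}$ we find a feasible $S$ with
$$\sigma(S)\ge(1-\delta)\sigma^+(S^*)-(1+\delta)\sigma^-(S^*).$$
Under Gap-ETH, the exponent cannot be $o(K\epsilon_1/\delta)$.

**ii) The exact polynomial-time threshold.** We give an explicit function $\Psi_{\epsilon_1}$ with the following property. If the optimum is at least $\rho K\epsilon_2$, then $\Psi_{\epsilon_1}(\rho)K\epsilon_2$ is achievable in polynomial time, and any larger constant is NP-hard to achieve.

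**iii) The correct form of (1).** For every fixed $m$, the value $\sigma(S^*)-K^2\epsilon_1\epsilon_2/m$ is achievable in polynomial time. Lowering the exponent of $K$ is NP-hard, even if the leading coefficient $1$ is replaced by any positive constant.

## 2 Preliminary

**Notations and Basic Concepts.** Let $\mathscr V$ be the node set and $\mathscr C\subseteq\mathscr V$ the set of candidate seeds, possibly all of $\mathscr V$. A set $S\subseteq\mathscr C$ is *feasible* if $|S|\le K$. Node $i$ has activation status $T_i\in\{0,1\}$ and ITE $\tau_i$, with $|\tau_i|\le M$. As in the proof of (1) in [1], we first treat each $\tau_i$ as a fixed number. Corollary 4.8 lets it depend on the other statuses $\boldsymbol T_{-i}$. For a vector $c$ we write $c(S)=\sum_{v\in S}c_v$.

**Assumption 2.1 (Conditionally independent cascades).** There is a random scenario $\omega$. Given $\omega$, the candidates $v$ draw independent random sets $R_v\subseteq\mathscr V$, and a seed set $S$ activates $\bigcup_{v\in S}R_v$. The probabilities $\Pr(i\in R_v\mid\omega)$ are efficiently computable and at most $\epsilon_1\in(0,1]$.

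This covers three settings.

- **Every live-edge model**, including independent cascade, linear threshold and the hypergraph contact process of [1]. Let $\omega$ contain all the randomness and take $\epsilon_1=1$.
- **The product model**, in which $\omega$ is trivial. The proof in [1] computes marginal gains by the formula of this model, and $\epsilon_1$ is then their parameter.
- **Every live-edge model with uncertain acceptance**, in which each invited seed accepts independently with probability at most $\epsilon_1$. Let $\omega$ be the live-edge graph.

**Problem Formulation.** Call each pair $(i,\omega)$ a *target*, with weight $\Pr(\omega)\tau_i$. Reusing $i$ and $\tau_i$ for targets and their weights, the expected total effect is

$$\sigma(S)=\sum_i\tau_i\Big(1-\prod_{v\in S}(1-p_{vi})\Big)=\sigma^+(S)-\sigma^-(S),\tag{2}$$

where $p_{vi}$ is the conditional reach probability. The function $\sigma^+$ sums over targets of positive weight, and $\sigma^-$ sums over the others with weights $|\tau_i|$. Let $S^*$ maximize $\sigma$ over feasible sets.

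The input lists the $\tau_i$ and $p_{vi}$, and $n$ is its length. Corollary 4.9 handles scenarios that can only be sampled. Solving concave programs and rounding real coefficients costs an additive error $\xi_0$ in time polynomial in $\log(1/\xi_0)$. We suppress this error.

## 3 Methodology

### 3.1 Three Challenges

(i) The objective is neither monotone nor submodular. (ii) A linear upper bound on the harm restores submodularity, but may greatly overcharge the unknown optimum. (iii) Effects may depend on the environment and must be estimated.

For (i), we maximize a concave relaxation of the benefit minus a linear cost, and round the solution. For (ii), we enumerate a short list of tangent planes to the harm, one of which is nearly tight at $S^*$. For (iii), we express interactions as additional signed targets and bound the loss caused by estimation.

### 3.2 Proposed Algorithms

**The subroutine Round$(c)$.** Given $c\in\mathbb R^{\mathscr C}$, maximize the concave function

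$$G(x)=\sum_{i:\tau_i>0}\tau_i\big(1-e^{-\sum_vp_{vi}x_v}\big)-\langle c,x\rangle$$

over $\mathcal P=\{x\in[0,1]^{\mathscr C}:\sum_vx_v\le K\}$. Then apply pipage rounding (Appendix A) to obtain a feasible set. The relaxation comes from Poisson rounding [7], and pipage rounding is due to [8].

**P-CauIM (polynomial time).** Return Round$(c)$ with $c_v=\sigma^-(\{v\})$.

**T-CauIM (sampled tangents).** When $\epsilon_1\le1/2$, put

$$b_{vi}=-\ln(1-p_{vi})\le2p_{vi},\qquad y_i(S)=\sum_{v\in S}b_{vi}.$$

Target $i$ is then active with probability $1-e^{-y_i(S)}$. Given $\delta\in(0,1]$, the algorithm proceeds as follows.

1. If $\delta\le2\epsilon_1$, find $S^*$ by exhaustive search and stop.
2. Set $r=\lfloor\delta/(2\epsilon_1)\rfloor$.
3. For every $Z\subseteq\mathscr C$ with $|Z|\le\lceil K/r\rceil$, compute
$$z_i=r\,y_i(Z),\qquad c^Z_v=\sum_{i:\tau_i<0}|\tau_i|e^{-z_i}b_{vi},\qquad S_Z=\mathrm{Round}(c^Z).$$
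4. Return the set $S_Z$ with the largest value of $\sigma$.

Up to a term independent of $S$, the cost $c^Z(S)$ equals the tangent

$$U_Z(S)=\sum_{i:\tau_i<0}|\tau_i|\Big(1-e^{-z_i}+e^{-z_i}\big(y_i(S)-z_i\big)\Big).$$

Concavity of $1-e^{-y}$ gives $U_Z(S)\ge\sigma^-(S)$ for every $S$.

## 4 Theoretical analysis

We first show that (1) needs to be replaced. We then give the new guarantees (Theorem 4.5), their optimality (Theorem 4.6), and three extensions. The following condition is the counterpart of [1, Condition 4.3].

**Condition 4.1 (Bounded reach and effect).** For every candidate $v$, we have $\max_ip_{vi}\le\epsilon_1$ and $\sum_i|\tau_i|p_{vi}\le\epsilon_2$.

By the union bound, every feasible $O$ satisfies

$$\sigma^+(O)+\sigma^-(O)\le\sigma^+(O)+\sum_{v\in O}\sigma^-(\{v\})\le K\epsilon_2.\tag{3}$$

If a seed's certain activation of itself counts towards $\epsilon_1$, then $\epsilon_1=1$ and the right side of (1) is negative by (3). So (1) is informative only when self-activation is absent, uncertain or exempt from the bound. Our negative results also hold when it is exempt, and Proposition 4.7 gives a scheme for that case.

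**Proposition 4.2.** *Inequality (1) fails in the product model with $K=100$, $\epsilon_1=0.1$ and $\epsilon_2=1$.*

*Proof.* Take 100 team candidates and 100 decoys, all of weight zero. Each team candidate reaches a private node of weight $5$ and a common node of weight $-5$. Each decoy reaches a private node of weight $0.1$. All these events are independent and have probability $0.1$.

While no team candidate has been chosen, each has marginal gain $0$, and each unused decoy has marginal gain $0.01$. Greedy therefore takes the decoys and obtains $1$. The team obtains at least $50-5=45$, so the right side of (1) exceeds $21$.

To allow every node as a seed, split the weighted nodes into copies of absolute weight $0.001$. Greedy makes the same choices. ∎

Define $\alpha_\epsilon(t)=(1-e^{-\epsilon t})/\epsilon$.

**Lemma 4.3 (Rounding).** *Round$(c)$ runs in polynomial time. For every feasible $O$ and $t\in[0,1]$, its output satisfies*
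$$\sigma^+(S)-c(S)\ge\alpha_{\epsilon_1}(t)\,\sigma^+(O)-t\,c(O).$$

**Lemma 4.4 (Sampled tangent).** *Let $\epsilon_1\le1/2$ and let $r\ge1$ be an integer. Every feasible $O$ has a subset $Z$ with $|Z|\le\lceil K/r\rceil$ and*
$$U_Z(O)\le(1+2r\epsilon_1)\,\sigma^-(O).$$

The proofs are in Appendices A and B. For $\rho\in[0,1]$, define

$$\Psi_\epsilon(\rho)=\max_{0\le t\le1}\big\{\rho\,\alpha_\epsilon(t)-(1-\rho)t\big\}=
\begin{cases}
0,&\rho\le\frac12,\\[2pt]
\frac1\epsilon\Big(2\rho-1-(1-\rho)\ln\frac{\rho}{1-\rho}\Big),&\frac12\le\rho\le\frac{e^\epsilon}{1+e^\epsilon},\\[4pt]
\rho\big(1+\alpha_\epsilon(1)\big)-1,&\rho\ge\frac{e^\epsilon}{1+e^\epsilon}.
\end{cases}$$

**Theorem 4.5 (Guarantees for signed effects).** *Suppose Assumption 2.1 and Condition 4.1 hold, and let $O$ be any feasible set.*

*1) P-CauIM runs in polynomial time. For every $t\in[0,1]$, its output satisfies*
$$\sigma(S)\ge\alpha_{\epsilon_1}(t)\,\sigma^+(O)-t\sum_{v\in O}\sigma^-(\{v\}).\tag{4}$$
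*In particular, $\sigma(S^*)\ge\rho K\epsilon_2$ implies $\sigma(S)\ge\Psi_{\epsilon_1}(\rho)K\epsilon_2$.*

*2) T-CauIM runs in time $n^{O(1+K\epsilon_1/\delta)}$. Its output satisfies*
$$\sigma(S)\ge(1-\delta)\,\sigma^+(O)-(1+\delta)\,\sigma^-(O).\tag{5}$$
*In particular, $\sigma(S)\ge\sigma(S^*)-\delta K\epsilon_2$. For every $m\ge1$, the value $\sigma(S^*)-K^2\epsilon_1\epsilon_2/m$ is achievable in time $n^{O(m)}$.*

*Proof sketch.* Both algorithms apply Lemma 4.3 to an affine upper bound on the harm. For T-CauIM, Lemma 4.4 shows that one of the enumerated bounds overcharges $O$ by a factor of at most $1+\delta$. Details are in Appendix C.

For nonnegative effects, (4) gives the ratio $(1-e^{-\epsilon_1})/\epsilon_1\ge1-1/e$, which is known from concave coverage [4]. For signed effects with $\sigma^-(S^*)\le\kappa\sigma^+(S^*)$ and $\kappa<1$, (5) gives the ratio $1-\delta\frac{1+\kappa}{1-\kappa}$. This is a polynomial-time approximation scheme when $K\epsilon_1$ is bounded and $\kappa$ is fixed, however large $K$ is.

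**Theorem 4.6 (Optimality).** *The following hold already in the product model.*

*1) Fix rationals $\epsilon_1\in(0,1]$, $\rho\in[0,1]$ and $\gamma>0$. There is a polynomial-time reduction from an NP-hard problem that maps YES instances to $\sigma(S^*)\ge(\rho-\gamma)K\epsilon_2$ and NO instances to $\sigma(S^*)\le(\Psi_{\epsilon_1}(\rho)+\gamma)K\epsilon_2$.*

*2) Fix $a,B>0$ and $\gamma\in(0,1]$. Unless P = NP, no polynomial-time algorithm guarantees*
$$\sigma(S)\ge a\,\sigma(S^*)-B\,(K^{2-\gamma}\epsilon_1+1)\,\epsilon_2.$$

*3) Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). Let $0<p_k\le\delta_k\le10^{-4}$ be any computable rational sequences. Consider instances with $\epsilon_1=p_k$ and $K=k\lceil1000\delta_k/p_k\rceil$, so that $K\epsilon_1/\delta_k=\Theta(k)$. For no function $f$ can $\sigma(S^*)-\delta_kK\epsilon_2$ be achieved on these instances in time $f(k)\,n^{o(K\epsilon_1/\delta_k)}$.*

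*Proof sketch.* Candidates encode labels in Label Cover. For parts 1 and 2, consistent labels reach disjoint positive targets and identical negative targets. Inconsistent labels overlap on the positive targets and pay separately for the negative ones. For part 3, signed weights reward agreement at second order in the reach probability, and a concave term penalizes uneven use of the budget. Details are in Appendix D.

Since $\Psi_{\epsilon_1}$ is continuous, part 1 shows that it is the exact threshold. Part 2 rules out (1) for all polynomial-time algorithms. Part 3 shows that the exponent is optimal jointly in $K$, $\epsilon_1$ and $\delta$.

The conditioning in Assumption 2.1 is necessary. Take a hard instance with $\epsilon_1=1$, switch off the whole diffusion with probability $1-q$, and divide all weights by $q$. Then $\sigma$ and $\epsilon_2$ are unchanged, while all unconditional reach probabilities are at most $q$. Thus, over general live-edge models with only an unconditional bound $q$, the exact threshold is $\Psi_1$ for every $q>0$.

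The next three statements are proved in Appendices E and F.

**Proposition 4.7 (Self-activation).** *Suppose each seed activates itself with certainty, and only the other reach probabilities are bounded by $\epsilon_1$. Let $\epsilon_2$ include the seed's own effect. For $\delta\in(0,1]$, the value $\sigma(S^*)-\delta K\epsilon_2$ is achievable in time $n^{O(1+K\epsilon_1/\delta^2)}$.*

**Corollary 4.8 (Environmental sensitivity).** *Fix $d$. Under Assumption 2.1, suppose the total effect over the nodes is given as a polynomial*
$$\sum_{i\in\mathscr V}T_i\,\tau_i(\boldsymbol T_{-i})=\sum_{1\le|A|\le d}w_A\prod_{j\in A}T_j,$$
*and let $\sigma$ be its expectation. Suppose $\Pr(R_v\cap A\ne\emptyset\mid\omega)$ is efficiently computable for $|A|\le d$. Put*
$$\epsilon_2^{\rm env}=\max_v\sum_j\Pr(j\in R_v)\sum_{A\ni j}|w_A|.$$
*Then $\sigma(S^*)-\delta K\epsilon_2^{\rm env}$ is achievable in time $n^{O_d(1+K\epsilon_1/\delta)}$.*

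The coefficients $w_A$ may have any signs. For $d=1$, the parameter $\epsilon_2^{\rm env}$ is the smallest valid $\epsilon_2$. The objective $\sum_i\Pr(T_i=1)\,\mathbb E\tau_i(\boldsymbol T_{-i})$ of [1] is also covered: take $T_i$ from an independent run of the diffusion on a second copy of the nodes.

**Corollary 4.9 (Robustness).** *Run the algorithms on an estimated instance with reach probabilities at most $\epsilon_1$ and $|\hat\sigma^\pm(S)-\sigma^\pm(S)|\le\xi$ for all feasible $S$. Then (4) and (5) hold for the true objective with additive losses $(K+3)\xi$ and $4\xi$, respectively.*

*Sampling $O\big((|\mathscr V|M/\xi)^2(K\log|\mathscr V|+\log(2/\zeta))\big)$ scenarios gives this accuracy with probability at least $1-\zeta$. An error of at most $\xi'$ in each node's ITE increases $\xi$ by at most $\xi'$ times the largest expected cascade size of a feasible set.*

## 5 Related work

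**Causal influence maximization.** The problem and the parameters $\epsilon_1,\epsilon_2$ come from [1]. Cao et al. [3] bound the error of estimating steady-state welfare. Their guarantee for the selected seeds assumes an approximate optimizer, which they do not provide for general signed responses.

**Coverage with nonnegative weights.** Feige [6] proved that $1-1/e$ is optimal for maximum coverage. Barman, Fawzi and Fermé [4] proved the tight ratio $(1-e^{-p})/p$ for reach probability $p$, which is the endpoint $\rho=1$ of our threshold. The positive targets in our first reduction follow their use of Feige's partition systems. Badanidiyuru et al. [9] use concave relaxations for seeding with small probabilities.

**Benefit minus cost.** For a monotone submodular benefit and a linear cost, the coefficients $(1-1/e,1)$ appear in [10, 11]. Bodek and Feldman [12] obtain $(1-e^{-t},t)$ in the unconstrained setting. Lemma 4.3 combines this trade-off with the ratio of [4]. The new point about P-CauIM is that its linear treatment of overlapping harm is optimal, for every $\epsilon_1$ and $\rho$. Chen and Kuhnle [13] allow negative values but require submodularity, which (2) lacks. Covering with both desirable and undesirable elements is studied in [14, 15].

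**Linearization and sampling.** Iyer and Bilmes [16] use modular bounds to find local optima of differences of submodular functions. Enumerating a small sample of an unknown optimum is a technique from [17, 18]. Lemma 4.4 joins these ideas with a multiplicative error bound. To our knowledge, that lemma, the resulting scheme and the lower bounds for signed effects are new.

## 6 Conclusion and Discussion

For signed individual gains, the best polynomial-time guarantee in terms of $\epsilon_1$ and $\sigma(S^*)/(K\epsilon_2)$ is $\Psi_{\epsilon_1}$. Accuracy $\delta$ is attainable with a running-time exponent of order $1+K\epsilon_1/\delta$, and this order is optimal under Gap-ETH.

**Discussion on scope.** For arbitrary correlated cascades one must take $\epsilon_1=1$. T-CauIM then becomes exhaustive search, while P-CauIM still attains the optimal threshold. Our results are theoretical, and we report no experiments.

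**Future Directions.** We do not know whether $\delta^2$ can be replaced by $\delta$ in Proposition 4.7. Interference of unbounded order also remains open.

## Appendix A. The proof of Lemma 4.3

**Pipage rounding.** Let $F$ be multilinear and efficiently computable, with $\partial_u\partial_vF\le0$ on the unit cube. Let $x\in\mathcal P$. Then $F$ is convex along each direction $e_u-e_v$. While two coordinates are fractional, move along this direction to the better endpoint in the cube. This preserves $\sum_vx_v$ and makes another coordinate integral.

If one fractional coordinate remains, $F$ is affine in it, and both roundings are feasible because $K$ is an integer. Taking the better one gives a feasible $S$ with $F(\mathbf 1_S)\ge F(x)$.

**The guarantee.** Apply this procedure to

$$F(x)=\sum_{i:\tau_i>0}\tau_i\Big(1-\prod_v(1-p_{vi}x_v)\Big)-\langle c,x\rangle\ \ge\ G(x),$$

starting at the maximizer of $G$. Since $t\mathbf 1_O\in\mathcal P$, we obtain $\sigma^+(S)-c(S)\ge G(t\mathbf 1_O)$.

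Put $\alpha=\alpha_{\epsilon_1}(t)\in[0,1]$. Concavity gives $1-e^{-tp}\ge\alpha p$ for $0\le p\le\epsilon_1$. Hence

$$1-e^{-t\sum_{v\in O}p_{vi}}\ge1-\prod_{v\in O}(1-\alpha p_{vi})\ge\alpha\Big(1-\prod_{v\in O}(1-p_{vi})\Big).$$

The last step holds because $s\mapsto1-\prod_{v\in O}(1-sp_{vi})$ is concave on $[0,1]$ and vanishes at $0$. Summing over the positive targets gives $G(t\mathbf 1_O)\ge\alpha\sigma^+(O)-tc(O)$. ∎

## Appendix B. The proof of Lemma 4.4

Let $m=\lceil K/r\rceil$. Pad $O$ to size $mr$ with dummies having $b_{vi}=0$, and split it into $m$ blocks of size $r$. Choose one element $v_j$ uniformly from each block, independently. Let $Z$ consist of the chosen elements that are not dummies.

Fix a negative target $i$. Write $y=y_i(O)$, $X_j=rb_{v_ji}$ and $q_j=\mathbb Ee^{-X_j}$. The $X_j$ are independent and lie in $[0,\theta]$, where $\theta=2r\epsilon_1$. Moreover, $z_i=\sum_jX_j$ and $y=\sum_j\mathbb EX_j$. Jensen's inequality gives

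$$\mathbb E[1-e^{-z_i}]=1-\prod_jq_j\le1-e^{-y}.\tag{6}$$

Since $q_j\le1$,

$$\mathbb E\big[e^{-X_j}(\mathbb EX_j-X_j)\big]\le\mathbb E\big[X_j(1-e^{-X_j})\big]\le\theta(1-q_j).$$

By independence and telescoping,

$$\mathbb E\big[e^{-z_i}(y-z_i)\big]\le\theta\sum_j(1-q_j)\prod_{l\ne j}q_l\le\theta\sum_j(1-q_j)\prod_{l<j}q_l=\theta\Big(1-\prod_jq_j\Big).\tag{7}$$

By (6) and (7), the expected tangent for target $i$ is at most $(1+\theta)(1-e^{-y})$. Multiplying by $|\tau_i|$ and summing gives $\mathbb EU_Z(O)\le(1+\theta)\sigma^-(O)$. Some choice of $Z$ therefore satisfies the bound. ∎

## Appendix C. The proof of Theorem 4.5

**Part 1.** With $c_v=\sigma^-(\{v\})$, the union bound gives $\sigma^-(S)\le c(S)$. Thus Lemma 4.3 implies (4).

If $\sigma(S^*)\ge\rho K\epsilon_2$, then $\sigma^+(S^*)\ge\rho K\epsilon_2$, and (3) gives $c(S^*)\le(1-\rho)K\epsilon_2$. Substitute these bounds into (4) and maximize over $t$.

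**Part 2.** If $\delta\le2\epsilon_1$, exhaustive search takes time $n^{O(K)}$, and $K\le2K\epsilon_1/\delta$.

Otherwise $\epsilon_1<1/2$, $r\ge\delta/(4\epsilon_1)$ and $2r\epsilon_1\le\delta$. The algorithm examines at most $(n+1)^{\lceil4K\epsilon_1/\delta\rceil}$ sets $Z$, each in polynomial time. Take the set $Z$ from Lemma 4.4. Since $U_Z-c^Z$ is constant, Lemma 4.3 with $t=1$ gives

$$\sigma(S_Z)\ge\sigma^+(S_Z)-U_Z(S_Z)\ge\alpha_{\epsilon_1}(1)\sigma^+(O)-U_Z(O)\ge\alpha_{\epsilon_1}(1)\sigma^+(O)-(1+\delta)\sigma^-(O).$$

As $\alpha_{\epsilon_1}(1)\ge1-\epsilon_1/2\ge1-\delta$, this proves (5). The additive bound follows from (3).

For the last claim, take $\delta=K\epsilon_1/m$. If this exceeds $1$, the empty set suffices by (3). ∎

## Appendix D. The proof of Theorem 4.6

### D.1 Label Cover

A $D$-ary Label Cover instance is a regular $D$-uniform hypergraph on $k$ vertices, with edge multiset $E$. Each edge $e=(u_1,\dots,u_D)$ has maps $\pi_{e,j}:\mathcal A\to\mathcal B$ for $j\in[D]$. A labeling assigns an element of $\mathcal A$ to each vertex. It *strongly satisfies* $e$ if all $D$ projected labels agree, and *weakly satisfies* $e$ if some two agree.

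In a YES instance, some labeling strongly satisfies every edge. In a NO instance, every labeling weakly satisfies at most an $\eta$ fraction of the edges. We use two published results.

- **[4, Proposition 3.2].** For fixed $D\ge2$ and $\eta>0$, distinguishing the two cases is NP-hard with $|\mathcal B|$ a sufficiently large constant.
- **[5, Theorem 9].** Under randomized Gap-ETH, for fixed $D\ge2$ and $\eta>0$ and any function $f$, the cases cannot be distinguished in time $f(k)\cdot(\text{input size})^{o(k)}$. Here the alphabets are part of the input. The right vertices of [5] are our edges.

Both reductions use a probability $p$ and an integer $N$. There are $N$ candidates for each vertex–label pair $(u,a)$, and the budget is $K=kN$. Below, "reaches" always means independently with probability $p$, so $\epsilon_1=p$.

Fix a feasible $S$. Let $NW_u$ be the number of chosen candidates at vertex $u$, so that $\mathbb E_uW_u\le1$. For a given edge $e$, let $Nw_{jb}$ count the chosen candidates at $u_j$ whose label projects to $b$. Put

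$$s_{jb}=1-(1-p)^{Nw_{jb}}.$$

Label each vertex independently by a uniformly random chosen candidate at that vertex, or arbitrarily if there is none. Let $\theta_e$ be the probability that $e$ is weakly satisfied. In a NO instance,

$$\sum_bw_{jb}w_{lb}\le W_{u_j}W_{u_l}\theta_e\quad(j\ne l),\qquad\mathbb E_e\theta_e\le\eta.\tag{8}$$

Candidates have weight zero, so their self-activation has no effect. Targets may also be allowed as seeds that activate only themselves. After splitting each target into $Q$ equal copies, this changes the optimum by at most $K\max_i|\tau_i|/Q$, which is below the gaps obtained here for a suitable $Q$.

### D.2 Parts 1 and 2

**Construction.** Suppose $\mu=Np\le1$, and let $\Delta=D|E|/k$ be the vertex degree. For each edge $e$, create the following targets.

- For each map $g:\mathcal B\to[D]$, a target of weight $\rho/(p\Delta D^{|\mathcal B|-1})$. A candidate $(u_j,a)$ reaches it if $g(\pi_{e,j}(a))=j$.
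- For each $b\in\mathcal B$, a target of weight $-(1-\rho)/(p\Delta)$. A candidate $(u_j,a)$ reaches it if $\pi_{e,j}(a)=b$.

Every candidate has $\sum_i|\tau_i|p_{vi}=\rho+(1-\rho)$, so $\epsilon_2=1$. Put $\bar s_b=D^{-1}\sum_js_{jb}$. Averaging over $g$ gives $\sigma(S)/K=\mathbb E_e\mathrm{val}_e$, where

$$\mathrm{val}_e=\frac\rho\mu\Big(1-\prod_b(1-\bar s_b)\Big)-\frac{1-\rho}{\mu D}\sum_b\Big(1-\prod_j(1-s_{jb})\Big).$$

**YES case.** Choose all copies of the labels in a labeling that strongly satisfies every edge. Each edge sees one projected label, so

$$\frac{\sigma(S^*)}K\ge\rho\,\frac{1-(1-p)^N}{\mu}-\frac{1-\rho}{\mu D}.\tag{9}$$

**NO case.** Fix $\Lambda>1$, and call $e$ *heavy* if $\sum_jW_{u_j}>\Lambda D$. By regularity and Markov's inequality, at most a $1/\Lambda$ fraction of the edges are heavy. Each has $\mathrm{val}_e\le1/\mu$.

For every other edge, define

$$t_e=\frac1{\mu D}\sum_{j,b}s_{jb},\qquad A_e=\sum_{j<l}\sum_bw_{jb}w_{lb}.$$

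Set $t_e=A_e=0$ on heavy edges. Since $s_{jb}\le\mu w_{jb}$, we have $\mathbb E_et_e\le1$. By (8), $\mathbb E_eA_e\le(\Lambda D)^2\eta$.

Consider an edge that is not heavy. Telescoping the inequalities $0\le e^{-x}-(1-x)\le x^2/2$ gives

$$\prod_b(1-\bar s_b)\ge e^{-\mu t_e}-\frac12\sum_b\bar s_b^2.$$

Expanding the square and using $s_{jb}\le\min\{1,\mu w_{jb}\}$ gives

$$\sum_b\bar s_b^2\le\frac{\mu Dt_e+2\mu^2A_e}{D^2}.$$

Bonferroni's inequality gives

$$\sum_b\Big(1-\prod_j(1-s_{jb})\Big)\ge\mu Dt_e-\mu^2A_e.$$

Let $h(t)=\rho\alpha_\mu(t)-(1-\rho)t$. The three bounds and $\mu\le1$ imply

$$\mathrm{val}_e\le h(t_e)+\frac{t_e}{2D}+A_e.$$

The function $h$ is concave, so $\mathbb E_eh(t_e)\le h(\mathbb E_et_e)\le\Psi_\mu(\rho)$. Since $h(0)=0$, adding the heavy edges yields

$$\frac{\sigma(S)}K\le\Psi_\mu(\rho)+\frac1{2D}+\frac1{\mu\Lambda}+(\Lambda D)^2\eta.\tag{10}$$

For fixed $\mu$, choose $D$ and $\Lambda$ large and then $\eta$ small. The error terms in (9) and (10) become arbitrarily small constants, independently of $N$.

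**Part 1.** Take $N=1$ and $p=\mu=\epsilon_1$ in (9) and (10).

**Part 2.** Take $\rho=1/2$, $N=k^{\lceil2/\gamma\rceil}$ and $p=1/N$, so that $\mu=1$. The construction has polynomial size. We have $(1-1/e)/2>1/4$ and $\Psi_1(1/2)=0$. We can therefore arrange that the optimum is at least $K/4$ in the YES case and at most $aK/8$ in the NO case.

Since $K\epsilon_1=k$ and $K^\gamma\ge k^2$,

$$B(K^{2-\gamma}\epsilon_1+1)\epsilon_2\le2BK/k.$$

For $k>16B/a$, the assumed algorithm returns more than $aK/8$ exactly in the YES case. Instances with smaller $k$ can be solved by enumeration. ∎

### D.3 Part 3

Take $D=2$, $\eta=0.01$, $p=p_k$, $\delta=\delta_k$ and $N=\lceil1000\delta/p\rceil$. In this part, define $\mu=-N\ln(1-p)$. Then

$$1000\delta\le Np\le\mu\le2Np\le1,\qquad s_{jb}=1-e^{-\mu w_{jb}}.$$

**Construction.** For each vertex $u$, create a target of weight $72/k$ reached by all candidates at $u$.

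For each edge $e=(u_1,u_2)$ and each $b$, consider the two groups of candidates at $u_1$ and $u_2$ whose labels project to $b$. Give each group its own target of weight $1/|E|$. Add a target of weight $-1/|E|$ reached by both groups.

These three targets contribute $s_{1b}s_{2b}/|E|$ in total. Hence

$$\sigma(S)=72\,\mathbb E_u(1-e^{-\mu W_u})+\mathbb E_e\sum_bs_{1b}s_{2b}.$$

Every vertex has degree $2|E|/k$, so $\epsilon_2=76p/k$. Therefore $\delta K\epsilon_2=76\delta Np\le0.076\mu^2$.

**YES case.** Put $\sigma_0=72(1-e^{-\mu})$. Choosing all copies of a satisfying labeling gives $\sigma_0+(1-e^{-\mu})^2\ge\sigma_0+0.39\mu^2$.

**NO case.** Define $\chi(W)=\min\{\mu^2W^2,\mu W\}$ for $W>2$, and $\chi(W)=0$ otherwise. If both endpoints of $e$ have $W_u\le2$, then (8) gives $\sum_bs_{1b}s_{2b}\le4\mu^2\theta_e$. Otherwise, $s_{jb}\le\min\{1,\mu w_{jb}\}$ bounds this sum by $\chi(\max\{W_{u_1},W_{u_2}\})$. By regularity,

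$$\mathbb E_e\sum_bs_{1b}s_{2b}\le4\mu^2\eta+2\,\mathbb E_u\chi(W_u).\tag{11}$$

Let $\varphi(x)=e^{-x}-1+x\ge0$. For $x\ge0$ we have $\varphi(x)\ge\min\{x^2,x\}/3$, by Taylor's theorem on $[0,1]$ and by convexity beyond $1$. Also $e^{-\mu}\ge1/3$, and $W-1\ge W/2$ when $W>2$. Thus, for all $W\ge0$,

$$\begin{aligned}
1-e^{-\mu W}&=1-e^{-\mu}+\mu e^{-\mu}(W-1)-e^{-\mu}\varphi\big(\mu(W-1)\big)\\
&\le1-e^{-\mu}+\mu e^{-\mu}(W-1)-\chi(W)/36.
\end{aligned}$$

Average over $u$, use $\mathbb E_uW_u\le1$, multiply by $72$ and add (11). The $\chi$ terms cancel, leaving $\sigma(S)\le\sigma_0+0.04\mu^2$.

The gap between the cases is at least $0.35\mu^2>\delta K\epsilon_2$, so the assumed algorithm distinguishes them. The constructed instance has size polynomial in the Label Cover size, times a function of $k$. Since $K\epsilon_1/\delta\in[1000k,1001k]$, this contradicts [5, Theorem 9]. ∎

## Appendix E. The proof of Proposition 4.7

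Put $\gamma=\delta/2$ and $r=\lfloor\gamma^2/(12\epsilon_1)\rfloor$. If $r=0$, exhaustive search meets the time bound. Assume $r\ge1$, which implies $\epsilon_1<1/2$.

Let $I_v$ be the set of targets $(v,\omega)$, and let $I(S)=\bigcup_{v\in S}I_v$. The sets $I_v$ are disjoint, and $\sum_{i\in I_v}|\tau_i|\le\epsilon_2$. Set $b_{vi}=0$ for $i\in I_v$ and define the other $b_{vi}$ as before. Then

$$\sigma(S)=\sum_i\tau_i(1-e^{-y_i(S)})+\sum_{i\in I(S)}\tau_ie^{-y_i(S)}.$$

Use the weighted norm $\|u\|^2=\sum_i|\tau_i|u_i^2$. The vector $b_v=(b_{vi})_i$ satisfies $\|b_v\|^2\le4\epsilon_1\epsilon_2$. For $z\ge0$, define

$$L_z(S)=\sum_i\tau_i\Big(1-e^{-z_i}+e^{-z_i}(y_i(S)-z_i)\Big)+\sum_{i\in I(S)}\tau_ie^{-z_i}.$$

For feasible $S$, Taylor's theorem and the inequality $|u|\le\gamma/2+u^2/(2\gamma)$ give

$$|\sigma(S)-L_z(S)|\le\frac{\|y(S)-z\|^2}2+\sum_{i\in I(S)}|\tau_i||y_i(S)-z_i|\le\frac{\|y(S)-z\|^2}\gamma+\frac{\gamma K\epsilon_2}2.\tag{12}$$

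Both $L_z$ and $y$ extend affinely to $\mathcal P$. Maximize the concave function $Q_z(x)=L_z(x)-\|y(x)-z\|^2/\gamma$ over $\mathcal P$. The multilinear function that agrees with $Q_z$ on sets is

$$Q_z(x)-\frac1\gamma\sum_vx_v(1-x_v)\|b_v\|^2.$$

Its mixed derivatives equal $-\frac2\gamma\sum_i|\tau_i|b_{ui}b_{vi}\le0$. Pipage rounding therefore gives a feasible $S$ with $Q_z(S)\ge Q_z(S^*)-4K\epsilon_1\epsilon_2/\gamma$. Applying (12) to both $S$ and $S^*$ yields

$$\sigma(S)\ge\sigma(S^*)-\gamma K\epsilon_2-\frac{2\|y(S^*)-z\|^2+4K\epsilon_1\epsilon_2}\gamma.$$

Run this procedure for every $z=r\,y(Z)$ with $|Z|\le\lceil K/r\rceil$, and keep the best output. For the random $Z\subseteq S^*$ of Appendix B, the vector $z$ has mean $y(S^*)$. Independence of the blocks gives

$$\mathbb E\|y(S^*)-z\|^2\le r\sum_{v\in S^*}\|b_v\|^2\le4rK\epsilon_1\epsilon_2.$$

For some $Z$, the total loss is therefore at most $\gamma K\epsilon_2+12rK\epsilon_1\epsilon_2/\gamma\le\delta K\epsilon_2$. The time bound follows from $\lceil K/r\rceil=O(1+K\epsilon_1/\delta^2)$. ∎

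## Appendix F. The proofs of Corollaries 4.8 and 4.9

**Corollary 4.8.** Inclusion–exclusion gives

$$\prod_{j\in A}T_j=\sum_{\emptyset\ne J\subseteq A}(-1)^{|J|+1}\max_{j\in J}T_j.$$

For each pair $(A,J)$, create a node of fixed weight $(-1)^{|J|+1}w_A$, which $v$ reaches exactly when $R_v\cap J\ne\emptyset$. This preserves $\sigma$ and conditional independence across candidates.

By the union bound, the new instance satisfies Condition 4.1 with parameters $\min\{1,d\epsilon_1\}$ and $2^{d-1}\epsilon_2^{\rm env}$, since each $j\in A$ lies in $2^{|A|-1}$ subsets $J$. Apply Theorem 4.5(2) with accuracy $\delta/2^{d-1}$. ∎

**Corollary 4.9.** Apply Theorem 4.5 to the estimated instance. Replacing $\hat\sigma(S)$ by $\sigma(S)$ costs at most $2\xi$. Replacing the estimates on the right side costs at most $(K+1)\xi$ in (4), and at most $(1-\delta)\xi+(1+\delta)\xi=2\xi$ in (5).

Given a scenario, the expected benefit and harm both lie in $[0,|\mathscr V|M]$. Hoeffding's inequality and a union bound over at most $(|\mathscr V|+1)^K$ feasible sets give the sample size. The statement about ITE errors follows because the positive and negative parts of a number are 1-Lipschitz. ∎
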